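**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Short Proof by Averaging of the Cho–Wang Convergence Theorem for a Countable Family of Nonexpansive Mappings

We give a short proof of the strong convergence theorem of Cho and Wang for a variational inequality over the common fixed points of countably many nonexpansive mappings in a real Hilbert space. Two telescoping sums for a weighted mean of the iterates replace the usual argument through asymptotic regularity and demiclosedness. As in the original proof, the strongly positive operators in the scheme are taken to be self-adjoint; an example shows that this assumption cannot be omitted.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$. A point $x^*\in C$ solves the variational inequality $\mathrm{VI}(F,C)$ if

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in C \tag{1.1}$$

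(see [1]). We are concerned with the case in which $C$ is given by the fixed point sets $\mathrm{Fix}(T)$ of nonexpansive, that is, $1$-Lipschitz, mappings $T$. The model result treats $Fx=x-u$ by the iteration of Halpern [2], and is due to Wittmann.

**Theorem W** (see [3]). *Let $T:H\to H$ be nonexpansive with a fixed point. Let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then the sequence given by $x_1=u$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ converges strongly to the fixed point of $T$ nearest to $u$.*

Marino and Xu [4] and Ceng et al. [5] studied versions of this iteration involving a contraction and strongly positive operators. Building on their work, Cho and Wang [6] treated a countable family of mappings in the following setting.

**(H1)** The mappings $T_i:H\to H$, $i\ge1$, are nonexpansive, and $C=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\ne\emptyset$.

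**(H2)** The mapping $f:H\to H$ is a contraction with coefficient $\alpha\in(0,1)$. The bounded linear operators $A,B$ are self-adjoint and satisfy $\langle Ax,x\rangle\ge\eta\|x\|^2$ and $\langle Bx,x\rangle\ge\beta\|x\|^2$, where $\eta\in(0,1)$ and $\beta>0$. Moreover, $0<\gamma\alpha<\beta$, $0<\mu_1\le1$ and

$$\frac{1-\eta\mu_1}{\beta-\gamma\alpha}<\mu_2\le\min\left\{1,\ \|B\|^{-1},\ \frac{2-\eta\mu_1}{\beta-\gamma\alpha}\right\}.$$

**(H3)** $0<\lambda_n<\min\{1,\|A\|^{-1}/\mu_1\}$ for $n\ge1$, and $1=\alpha_0>\alpha_1>\alpha_2>\cdots$ with $\alpha_n\to0$.

Put

$$F=\mu_1A-I+\mu_2(B-\gamma f),\qquad \tau=\eta\mu_1-1+\mu_2(\beta-\gamma\alpha)\in(0,1]. \tag{1.2}$$

In this notation, their scheme starts at any $x_1\in H$ and reads

$$x_{n+1}=\alpha_n(I-\lambda_nF)x_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n,\quad \forall n\ge1. \tag{1.3}$$

**Theorem CW** (see [6, Theorem 3.5]). *Assume* (H1)–(H3) *and*

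$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad \liminf_{n\to\infty}\lambda_n>0,\qquad \sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty. \tag{1.4}$$

*Then the sequence* (1.3) *converges strongly to the unique solution $x^*$ of $\mathrm{VI}(F,C)$.*

Self-adjointness is not written among the hypotheses in [6], but it is used in the proof of [6, Lemma 2.5], and the theorem is false without it (Remark 2.2).

The proof in [6] follows the standard pattern for results descending from Theorem W. Once the iterates are known to be bounded, it proceeds as follows:

(a) consecutive steps of the scheme are subtracted, and a lemma on recursive inequalities [7] gives $\|x_{n+1}-x_n\|\to0$;

(b) from this, $\|x_n-T_ix_n\|\to0$ is deduced for every $i$;

(c) the demiclosedness principle places the weak cluster points of $\{x_n\}$ in $C$;

(d) the lemma on recursive inequalities is applied again, now to $\|x_n-x^*\|^2$.

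Steps (a) and (b), which establish asymptotic regularity, contain most of the computation. The other approaches to such theorems that we know also rely on asymptotic regularity. Suzuki [8] and Aoyama and Kimura [9] reduce viscosity and steepest descent schemes to Halpern schemes in a few lines, but the work then lies in a quoted result such as Theorem W or its extension to countable families [10]. Step (c) can be exchanged for the convergence of Browder's implicit curve, as in [7] and recently [11], but asymptotic regularity is still needed. The same holds for the argument by Banach limits of Shioji and Takahashi [12] and its version with Cesàro means [13].

In this paper we prove Theorem CW without asymptotic regularity. The observation is that the error term in step (d) is *linear* in the iterate. When the recursion is summed, the errors therefore combine into a single inner product with a weighted mean $z_n$ of the iterates. It is then enough to locate the weak cluster points of $\{z_n\}$ instead of those of $\{x_n\}$. For means this takes one telescoping sum, which replaces (a), (b) and (c).

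That telescoping argument comes from the nonlinear ergodic theorems of Baillon [14] and of Brézis and Browder [15], which concern means of an orbit $\{T^nx\}$. A one-sided condition on the weights, like ours, already appears in [15]. Merging the family $\{T_i\}$ into one mapping is a device of Bruck [16]. Our contribution is to apply these ideas to the weights produced by the recursion itself, which we have not seen done elsewhere. None of the results cited above is used in the proof.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the contraction principle and the following textbook facts.

- Every bounded sequence in $H$ has a weakly convergent subsequence.
- The fixed point set of a nonexpansive mapping of $H$ is closed and convex.
- The metric projection $P_C$ is nonexpansive, and $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,p-y\rangle\le0$ for all $p\in C$.
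- If $V$ is self-adjoint and $0\le\langle Vx,x\rangle\le c\|x\|^2$ for all $x$, then $\|V\|\le c$.
- If $p_k>0$, $\sum p_k=\infty$ and $\varepsilon_k\to0$, then $\sum_{k\le n}p_k\varepsilon_k\big/\sum_{k\le n}p_k\to0$.

The next lemma is known. We include its proof to keep the paper self-contained.

**Lemma 2.1** (compare [4, 6]). *Under* (H1)–(H3),

$$\|(I-\lambda_nF)x-(I-\lambda_nF)y\|\le(1-\tau\lambda_n)\|x-y\|,\quad\forall x,y\in H,\ n\ge1, \tag{2.1}$$

*and $\mathrm{VI}(F,C)$ has exactly one solution $x^*$.*

*Proof.* Write

$$I-\lambda_nF=(I-\lambda_n\mu_1A)+\lambda_n(I-\mu_2B)+\lambda_n\mu_2\gamma f.$$

Since $\lambda_n\mu_1\|A\|\le1$ and $\mu_2\|B\|\le1$, the two self-adjoint operators in parentheses are positive. The three terms therefore have Lipschitz constants at most $1-\lambda_n\mu_1\eta$, $\lambda_n(1-\mu_2\beta)$ and $\lambda_n\mu_2\gamma\alpha$, whose sum is $1-\tau\lambda_n$. The solutions of (1.1) are exactly the fixed points of the contraction $P_C(I-\lambda_1F)$. □

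*Remark 2.2.* Theorem CW fails if self-adjointness is dropped. Regard $H=\mathbb C$ as the real plane, with imaginary unit $\mathrm i$, and take

$$Ax=(\tfrac12+\mathrm i)x,\quad B=I,\quad f(x)=\tfrac{x}{10},\quad \gamma=\mu_1=1,\quad \mu_2=\tfrac23,\quad \lambda_n=\tfrac12,\quad \alpha_n=\tfrac1{n+1}.$$

Then $I-\lambda_nF$ is multiplication by $g=\frac{19}{20}-\frac{\mathrm i}{2}$, and $|g|>1$. Let every $T_i$ be multiplication by $g/|g|$, so that $C=\{0\}$. All the other hypotheses hold, with $\eta=\frac12$, $\beta=1$ and $\alpha=\frac1{10}$. However, $|x_{n+1}|=(1+(|g|-1)\alpha_n)|x_n|$, so $|x_n|\to\infty$ whenever $x_1\ne0$.

## 3. Main Results

In this section we assume (H1)–(H3) and

$$\sum_{n=1}^\infty\alpha_n\lambda_n=\infty,\qquad \limsup_{n\to\infty}\frac{\lambda_{n+1}}{\lambda_n}\le1. \tag{3.1}$$

Condition (1.4) implies (3.1), because it gives $\inf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$.

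Move the origin to $x^*$, that is, replace $x_n$, $C$, $T_i$ and $F$ by $x_n-x^*$, $C-x^*$, $T_i(\cdot+x^*)-x^*$ and $F(\cdot+x^*)$. This preserves (1.3), whose coefficients sum to $1$. It also preserves (2.1), which is all that we need from (H2). So we may assume $x^*=0$. With $u=-F(0)/\tau$, we then have

$$\|T_ix\|\le\|x\|\quad(x\in H),\qquad \langle u,x\rangle\le0\quad(x\in C). \tag{3.2}$$

The numbers $w_i=\alpha_{i-1}-\alpha_i$ are positive, with $\sum_{i\ge1}w_i=1$ and $\sum_{i>n}w_i=\alpha_n$. Hence $S=\sum_{i\ge1}w_iT_i$ is a well-defined nonexpansive mapping.

Put $a_n=\tau\alpha_n\lambda_n\in(0,1)$ and $Q_n=\prod_{k=1}^n(1-a_k)^{-1}$, with $Q_0=1$. Define weights and means by

$$p_n=Q_n-Q_{n-1}=a_nQ_n,\qquad s_n=\sum_{k=1}^np_k=Q_n-1,\qquad z_n=\frac1{s_n}\sum_{k=1}^np_kx_{k+1}.$$

We have $p_n\ge a_n$, $a_n\to0$ and $\alpha_{n+1}<\alpha_n$. So (3.1) gives

$$s_n\to\infty,\qquad \limsup_{n\to\infty}\frac{p_{n+1}}{p_n}=\limsup_{n\to\infty}\frac{a_{n+1}}{a_n(1-a_{n+1})}\le1. \tag{3.3}$$

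The first sum bounds the iterates in terms of their means.

**Lemma 3.1.** *The sequence $\{x_n\}$ is bounded, and*

$$\|x_{n+1}\|^2\le\frac{\|x_1\|^2}{s_n}+2\langle u,z_n\rangle,\quad\forall n\ge1. \tag{3.4}$$

*Proof.* Since $\alpha_k(I-\lambda_kF)(0)=a_ku$, it follows from (1.3), (2.1) and (3.2) that

$$\|x_{k+1}-a_ku\|\le\alpha_k(1-\tau\lambda_k)\|x_k\|+(1-\alpha_k)\|x_k\|=(1-a_k)\|x_k\|. \tag{3.5}$$

By induction, $\|x_k\|\le\max\{\|x_1\|,\|u\|\}$. Squaring (3.5) gives $\|x_{k+1}\|^2-2a_k\langle u,x_{k+1}\rangle\le(1-a_k)\|x_k\|^2$. After multiplication by $Q_k$, this reads

$$Q_k\|x_{k+1}\|^2-Q_{k-1}\|x_k\|^2\le2p_k\langle u,x_{k+1}\rangle.$$

Sum over $k=1,\dots,n$, divide by $s_n$ and use $Q_n\ge s_n$. □

The second sum locates the means.

**Lemma 3.2.** *If $z_{n_j}\rightharpoonup z$ along a subsequence, then $z\in C$.*

*Proof.* Since $\{x_k\}$ is bounded and $\sum_{i>k}w_i=\alpha_k\to0$,

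$$x_{k+1}-Sx_k=\alpha_k(I-\lambda_kF)x_k-\sum_{i>k}w_iT_ix_k\longrightarrow0. \tag{3.6}$$

Put $v=z-Sz$ and $d_k=\|x_k-z\|^2$. By (3.6) and the nonexpansiveness of $S$,

$$d_{k+1}+2\langle v,x_{k+1}-z\rangle+\|v\|^2=\|x_{k+1}-Sz\|^2=\|Sx_k-Sz\|^2+o(1)\le d_k+o(1).$$

As $\{d_k\}$ is nonnegative and bounded, (3.3) gives $p_{k+1}d_{k+1}\le p_k(d_{k+1}+o(1))$. Hence there are numbers $\varepsilon_k\to0$ such that

$$p_k\left(\|v\|^2+2\langle v,x_{k+1}-z\rangle\right)\le p_kd_k-p_{k+1}d_{k+1}+p_k\varepsilon_k.$$

Summing over $k=1,\dots,n$ and dividing by $s_n$, we obtain

$$\|v\|^2+2\langle v,z_n-z\rangle\le\frac1{s_n}\left(p_1d_1+\sum_{k=1}^np_k\varepsilon_k\right)\longrightarrow0. \tag{3.7}$$

Along $n=n_j$ the left side tends to $\|v\|^2$, so $Sz=z$. By (3.2),

$$\sum_{i\ge1}w_i\|T_iz-z\|^2=\sum_{i\ge1}w_i\|T_iz\|^2-2\langle Sz,z\rangle+\|z\|^2\le0.$$

Every $w_i$ is positive, so $T_iz=z$ for all $i$. □

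The main theorem follows at once.

**Theorem 3.3.** *Assume* (H1)–(H3) *and* (3.1). *Then, for every $x_1\in H$, the sequence* (1.3) *converges strongly to the unique solution $x^*$ of $\mathrm{VI}(\mu_1A-I+\mu_2(B-\gamma f),C)$. In particular, Theorem CW holds.*

*Proof.* As above, let $x^*=0$. The sequences $\{x_n\}$ and $\{z_n\}$ are bounded, so we can choose a subsequence along which $\|x_{n_j+1}\|\to\limsup_n\|x_n\|$ and $z_{n_j}\rightharpoonup z$. Lemma 3.2 gives $z\in C$. By (3.4) and (3.2),

$$\limsup_{n\to\infty}\|x_n\|^2\le2\langle u,z\rangle\le0.\qquad\square$$

*Remark 3.4.* Condition (3.1) is strictly weaker than (1.4). Fix $0<\lambda<\min\{1,\|A\|^{-1}/\mu_1\}$ and let $\alpha_n=(n+1)^{-1/2}$. Then (3.1) admits $\lambda_n=\lambda\alpha_n$, which tends to $0$. It also admits $\lambda_n=\lambda(2+\sin\sqrt n)/3$, which has no limit.

*Remark 3.5.* The scheme enters the proof only through (3.5) and (3.6), and the mappings used at consecutive steps are never compared. Consequently, the coefficients $\alpha_{i-1}-\alpha_i$ in (1.3) may be replaced by any $w_{n,i}\ge0$ such that $\sum_{i\le n}w_{n,i}=1-\alpha_n$ and $w_{n,i}\to w_i$ for each $i$, where the $w_i$ are any positive numbers with sum $1$. No summability of the differences $w_{n+1,i}-w_{n,i}$ is required. Indeed, (3.5) is unchanged. Setting $w_{n,i}=0$ for $i>n$, we have, by dominated convergence,

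$$\sum_{i\ge1}|w_{n,i}-w_i|=2\sum_{i\ge1}\max\{w_i-w_{n,i},0\}-\alpha_n\longrightarrow0,$$

so that $x_{n+1}-Sx_n\to0$ still holds.

## References

[1] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, NY, USA, 1980.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, no. 1, pp. 43–52, 2006.

[5] L.-C. Ceng, S.-M. Guu, and J.-C. Yao, "Hybrid viscosity-like approximation methods for nonexpansive mappings in Hilbert spaces," *Computers & Mathematics with Applications*, vol. 58, no. 3, pp. 605–617, 2009.

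[6] Y. J. Cho and S. Wang, "An iterative scheme with a countable family of nonexpansive mappings for variational inequality problems in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 687374, 14 pages, 2010.

[7] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.

[8] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[9] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[10] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[11] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798, 2026.

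[12] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[13] U. Kohlenbach and L. Leuştean, "On the computational content of convergence proofs via Banach limits," *Philosophical Transactions of the Royal Society A*, vol. 370, pp. 3449–3463, 2012.

[14] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 280, pp. 1511–1514, 1975.

[15] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bulletin of the American Mathematical Society*, vol. 82, no. 6, pp. 959–961, 1976.

[16] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.
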